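# Collateral Regret in Linear Contextual Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits whose rewards are corrupted by an adversary, and ask how much corrupting some actions can harm decisions about the others. We split the regret into a *direct* part, which is the corruption placed on the played and the optimal action, and a *collateral* part, which passes through the shared parameter. Let the corruption of a round be measured by its $\ell_p$ norm over the decision set, with total $C$ over $T$ rounds. Except for small $C$ or small dimension $d$, the minimax collateral regret, when sublinear, is
$$\tilde\Theta\big((d^2T)^{\frac1{p+2}}(\kappa_pC)^{\frac p{p+2}}\big),\qquad \kappa_p=d^{\max\{0,\,1/2-1/p\}},$$
with no dependence on the number of actions. If the budget is spent at a bounded rate, $T$ is replaced by the total noise variance. In particular, an adversary who lowers the reward of one suboptimal action per round raises the minimax regret from $\tilde\Theta(d\sqrt T)$ to $\tilde\Theta((dT)^{2/3})$. We also find the optimal trade-off between regret with and without an attack. Finally, assuming that sparse noisy parities are hard to learn, no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ against this adversary.

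## 1 Introduction

Bandit algorithms choose advertisements and recommendations from feedback that others can manipulate, for instance through click fraud. Lykouris et al. (2018) and Gupta et al. (2019) designed multi-armed bandit algorithms whose regret degrades gradually with the amount of manipulation.

Large catalogs require sharing information between actions. Zhao et al. (2021) therefore studied corrupted linear contextual bandits with arbitrary decision sets. Their corruption level $C$ adds up the largest alteration of each round. For rewards of constant range and noise variances $\sigma_t^2$, they proved the regret bound $\tilde O(C^2d\sqrt{\sum_t\sigma_t^2}+C^2\sqrt{dT})$, and they asked whether corruption has to enter multiplicatively. Later work made the dependence additive (Wei et al., 2022; He et al., 2022).

These results leave a basic case untouched. An adversary who tampers with one action out of a million in every round can have $C$ of order $T$, and then all of the bounds are vacuous. In a multi-armed bandit, a corrupted reward matters only if it belongs to the played arm or to the optimal arm. In a linear model it also distorts the estimates of the other actions. How much regret does this spreading cause?

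We answer this question up to logarithmic factors. We call the regret that remains after subtracting the corruption on the played and optimal actions the *collateral regret*. Our contributions are the following.

- **Minimax rate.** For a budget $C$ in the $\ell_p$ norm over the decision set, the collateral regret is $\tilde O(d\sqrt T+(d^2T)^{1/(p+2)}(\kappa_pC)^{p/(p+2)})$, and we prove a matching lower bound. Collateral regret is thus sublinear in $C$ for every finite $p$.
- **Corruption and variance multiply.** Suppose the noise variance is at most $\sigma^2$ and the adversary rewrites any $k$ rewards in every round. For large $T$ the optimal rate is $\tilde\Theta((d^2k\sigma^2)^{1/3}T^{2/3})$. The lower bound holds even if the adversary only lowers rewards of suboptimal actions, in which case the rate is that of the ordinary regret.
- **Price of not knowing whether there is an attack.** We determine the trade-off between regret with and without corruption. For $k=1$, insisting on $\tilde O(d\sqrt T)$ regret without corruption costs $\tilde\Theta(\sqrt d\,T^{3/4})$ with it.
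- **Computational hardness.** Under the sparse learning parity with noise (LPN) assumption, one lowered suboptimal reward per round rules out regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ in polynomial time. Our algorithms take exponential time.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]_-=\max\{-x,0\}$ and $\|\mathbf x\|_{\boldsymbol\Sigma}^2=\mathbf x^\top\boldsymbol\Sigma\mathbf x$. The $\ell_p$ norm of a function on an infinite set is the supremum over finite subsets. We use $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $\mathrm{TV}$ for mutual information, relative entropy and total variation. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in the problem parameters, and in lower bounds these factors may depend on $p$.

## 2 Related Work

**Linear Contextual Bandits with Corruptions.** Wei et al. (2022) obtained regret additive in an unknown corruption level. He et al. (2022) obtained $\tilde O(d\sqrt T+dC)$ when the total corruption $C$ of the played actions is known. Liu et al. (2024) proved $\tilde O(d\sqrt T+\sqrt d\,C)$ for the measure of Zhao et al. (2021) and a fixed decision set. Foster et al. (2020) handle a root-mean-square measure. Kim et al. (2026) and Tani and Futami (2026) give variance-aware bounds. Each of these corruption measures can be of order $T$ when one reward per round is altered.

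**Sparse Deviations and Monotone Adversaries.** Ghosh et al. (2017) showed that perturbing one arm forces linear regret on any rate-optimal linear bandit algorithm. Their benchmark is the best arm *after* the perturbation, whereas ours is the best arm of the linear model. Adversaries that only make seemingly helpful changes come from semirandom models (Feige and Kilian, 2001), and they can make estimation harder (Moitra et al., 2016). Larsen et al. (2026) study such adversaries in supervised learning.

**Techniques.** We bound regret by information as in Russo and Van Roy (2016). We turn that bound into an algorithm by the minimax method of Lattimore and György (2021), Foster et al. (2022) and Xu and Zeevi (2023). Lemma 7.1 uses the leverage-score reweighting of Cohen et al. (2015) and resembles smooth local decoding (Katz and Trevisan, 2000). Di and Gu (2026) use a related reweighting in corrupted bandits. Section 5 uses sub-sampling (Lykouris et al., 2018; Zhao et al., 2021) and a reward comparison (Wei et al., 2022). Our lower bound uses a version of the subkey prediction lemma of Bellare et al. (2016), and for $p>2$ it uses nearly orthogonal vectors as in Lattimore et al. (2020).

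## 3 Preliminaries

**Corrupted linear contextual bandits.** We follow the protocol of Zhao et al. (2021), with rewards normalized to $[-1,1]$. Let $T\ge2$. In round $t\in[T]$:

1. The environment chooses a nonempty compact set $\mathcal D_t\subset\mathbb R^d$, which may depend on the past.
2. It draws clean rewards $r'_t:\mathcal D_t\to[-1,1]$.
3. The adversary sees $r'_t$ and chooses $r_t:\mathcal D_t\to[-1,1]$.
4. The agent sees $\mathcal D_t$, draws $\mathbf a_t\in\mathcal D_t$ with fresh randomness, and observes $r_t(\mathbf a_t)$.

Let $\mathcal F_t$ be generated by $\mathcal D_t$ and everything before round $t$. There is an unknown $\boldsymbol\mu^*$ with $\|\boldsymbol\mu^*\|_2\le B$ such that, for all $\mathbf a\in\mathcal D_t$,
$$\|\mathbf a\|_2\le A,\qquad \mathbb E[r'_t(\mathbf a)\mid\mathcal F_t]=\langle\mathbf a,\boldsymbol\mu^*\rangle,\qquad \mathrm{Var}(r'_t(\mathbf a)\mid\mathcal F_t)\le\sigma_t^2\le1 .$$
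Unlike in Zhao et al. (2021), $\sigma_t$ bounds the noise of all actions and is not revealed. We write $\Lambda\le T$ for an upper bound on $\mathbb E\sum_t\sigma_t^2$. All suprema and selections below are taken to be measurable.

**Corruption level.** Put $c_t=r_t-r'_t$, $\bar c_t(\mathbf a)=\mathbb E[c_t(\mathbf a)\mid\mathcal F_t]$ and $b_t(\mathbf a)=\mathbb E[|c_t(\mathbf a)|\mid\mathcal F_t]$. For $p\in[1,\infty]$ define
$$C_p=\mathbb E\sum_{t=1}^T\|b_t\|_p\le\mathbb E\sum_{t=1}^T\|c_t\|_p .$$
The level of Zhao et al. (2021) corresponds to $p=\infty$. The adversary is *$(p,C)$-paced* if $\|b_t\|_p\le C/T$ in every round. It is *$k$-sparse* if every $c_t$ has at most $k$ nonzero values. A $k$-sparse adversary is $(1,2kT)$-paced.

**Regret.** Let $\mathbf a_t^*$ maximize $\langle\mathbf a,\boldsymbol\mu^*\rangle$ over $\mathcal D_t$, and let $\mathrm{Regret}(T)=\mathbb E\sum_t\langle\mathbf a_t^*-\mathbf a_t,\boldsymbol\mu^*\rangle$.

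Fix a tolerance $\rho\in(0,1/T]$ and let $\mathcal A_t^*$ be the set of actions within $\rho$ of optimal. Our upper bounds depend on $\rho$ only through $\log(1/\rho)$. If the instance has a positive gap, any $\rho$ below the gap makes $\mathcal A_t^*$ the set of optimal actions.

**Direct and collateral regret.** Define
$$\mathrm{Dir}(T)=\mathbb E\sum_{t=1}^T\Big(\bar c_t(\mathbf a_t)+\sup_{\mathbf a\in\mathcal A_t^*}[\bar c_t(\mathbf a)]_-\Big),\qquad \mathrm{Coll}(T)=\mathrm{Regret}(T)-\mathrm{Dir}(T).$$
The direct part is the inflation of the played action plus the suppression of the optimal one. With $o_t=\langle\mathbf a_t^*,\boldsymbol\mu^*\rangle-\sup_{\mathbf a\in\mathcal A_t^*}[\bar c_t(\mathbf a)]_-$, we have
$$\mathrm{Coll}(T)=\mathbb E\sum_{t=1}^T\big(o_t-r_t(\mathbf a_t)\big)\le2T. \tag{3.1}$$
The direct part cannot be avoided. Take two actions with clean rewards $0$ and $1$ in unknown order, and let both report $1$. For one of the two orders, $\mathrm{Regret}(T)=\mathrm{Dir}(T)\ge T/2$.

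The adversary is *monotone* if $c_t\le0$ everywhere and $c_t=0$ on $\mathcal A_t^*$. Then $\mathrm{Dir}(T)\le0$, so $\mathrm{Regret}(T)\le\mathrm{Coll}(T)$. Our upper bounds concern $\mathrm{Coll}(T)$ and do not assume monotonicity. Our lower bounds concern $\mathrm{Regret}(T)$ under monotone adversaries, so they apply to $\mathrm{Coll}(T)$ as well.

## 4 Algorithm for Known Corruption Level

The reward of an action can be checked by playing it, or inferred by writing the action as a linear combination of others. Inference is safe when the coefficients are small and spread out. A parameter $n\ge1$ sets how spread out they must be.

**A norm for corruption.** Let $\mathcal L_n$ be the set of finitely supported functions $\lambda$ on actions with
$$\|\lambda\|_1\le\sqrt d,\qquad\|\lambda\|_2\le n^{-1/2},\qquad\|\lambda\|_\infty\le1/n .$$
Put $\|c\|_{(n)}=\sup_{\lambda\in\mathcal L_n}\sum_{\mathbf a}\lambda(\mathbf a)c(\mathbf a)$. This norm is monotone in $|c|$.

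**Lemma 4.1.** Let $p\in[1,\infty]$ and $1\le h\le n$, and let $H$ be a set of at most $4dn$ actions. Then
$$\text{(i) } \|c\|_{(n)}\le\kappa_pn^{-1/p}\|c\|_p,\qquad \text{(ii) } \|c\|_{(h)}\le\frac nh\|c\|_{(n)},\qquad \text{(iii) } \sum_{\mathbf a\in H}|c(\mathbf a)|\le4dn\|c\|_{(n)}.$$

**Discretization.** Let $\iota=\log(2T)$ and $\xi=\min\{\rho,1/(dnT)\}$. Let $\Theta$ be a $\xi/(2A)$-net of the ball of radius $B$, with $\log|\Theta|\le d\log(1+4AB/\xi)$, and let $\boldsymbol\theta^*\in\Theta$ be nearest to $\boldsymbol\mu^*$. Let $\mathbf a_{t,\boldsymbol\theta}$ maximize $\langle\mathbf a,\boldsymbol\theta\rangle$ over $\mathcal D_t$, and set $\mathcal X_t=\{\mathbf a_{t,\boldsymbol\theta}:\boldsymbol\theta\in\Theta\}$. Observed rewards are rounded to a finite grid $\mathcal Y\subset[-1,1]$ with error at most $\xi/2$.

**Models of one round.** A model $M=(\boldsymbol\theta,(P_{\mathbf a})_{\mathbf a\in\mathcal X_t})$ consists of a point of $\Theta$ and arbitrary distributions on $\mathcal Y$. Let $\varphi_M(\mathbf a)$ be the mean of $P_{\mathbf a}$, and define
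$$c_M(\mathbf a)=\varphi_M(\mathbf a)-\langle\mathbf a,\boldsymbol\theta\rangle,\qquad v_M(\mathbf a)=\mathbb E_{y\sim P_{\mathbf a}}(y-\langle\mathbf a,\boldsymbol\theta\rangle)^2,$$
$$\varepsilon_M=\|c_M\|_{(n)},\qquad V_M=\max_{|H|\le4dn}\sum_{\mathbf a\in H}v_M(\mathbf a).$$
Given $\tau\in[1/n,1]$, let $\mathcal M_t$ be the set of models with $\min\{1,\varepsilon_M\}\le2\tau$. For $\tau=1$ it contains all models. Given $\eta>0$, define the loss and the allowance of $M$ by
$$\ell_M(\mathbf a)=\min\{\langle\mathbf a_{t,\boldsymbol\theta},\boldsymbol\theta\rangle,\ \varphi_M(\mathbf a_{t,\boldsymbol\theta})\}-\varphi_M(\mathbf a),$$
$$\Gamma_M=\frac1T+24\iota\,\varepsilon_M+32\eta\iota^2(96dn\tau+V_M).$$

**Action selection.** The agent keeps a distribution $w_t$ on $\Theta$. In each round it chooses a distribution $q$ on $\mathcal X_t$ together with an update rule $g$, which gives a distribution $g(\cdot\mid\mathbf a,y)$ on $\Theta$ for every possible observation. The pair is scored by
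$$\Psi_t(q,g;M)=\sum_{\mathbf a}q(\mathbf a)\Big[\ell_M(\mathbf a)-\frac1\eta\,\mathbb E_{y\sim P_{\mathbf a}}\log\Big(\frac{g(\boldsymbol\theta\mid\mathbf a,y)}{w_t(\boldsymbol\theta)}+\frac1T\Big)\Big]-\Gamma_M .$$

> **Algorithm 1** (inputs $n,\tau,\eta$). Let $w_1$ be uniform on $\Theta$. For $t=1,\dots,T$:
> 1. Observe $\mathcal D_t$ and choose $(q_t,g_t)$ minimizing $\sup_{M\in\mathcal M_t}\Psi_t(q,g;M)$.
> 2. Play $\mathbf a_t\sim q_t$ and round the observed reward to $y_t\in\mathcal Y$.
> 3. Set $w_{t+1}=\big(g_t(\cdot\mid\mathbf a_t,y_t)+w_t/T\big)/(1+1/T)$.

**Lemma 4.2.** In any round with $\min\{1,\|b_t\|_{(n)}\}\le\tau$,
$$o_t-\mathbb E[r_t(\mathbf a_t)\mid\mathcal F_t]\le\frac1\eta\,\mathbb E\Big[\log\frac{w_{t+1}(\boldsymbol\theta^*)}{w_t(\boldsymbol\theta^*)}\,\Big|\,\mathcal F_t\Big]+\frac1{\eta T}+\Gamma_t,$$
where $\Gamma_t=24\iota\|b_t\|_{(n)}+5000\,\eta\iota^2dn(\sigma_t^2+\tau)+27\iota/T$.

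**Theorem 4.3.** Let $n\ge1$, $\tau\in[1/n,1]$ and $\eta=(n(\Lambda+\tau T))^{-1/2}$. If $\min\{1,\|b_t\|_{(n)}\}\le\tau$ in every round, then Algorithm 1 satisfies
$$\mathrm{Coll}(T)\le\tilde O\Big(d\sqrt{n(\Lambda+\tau T)}\Big)+24\iota\inf_{p\in[1,\infty]}\frac{\kappa_pC_p}{n^{1/p}} .$$

**Remark 4.4.** With $\tau=1$ and $\Lambda=T$ the theorem needs no assumption on the adversary, and knowledge of the corruption level serves only to tune $n$. The endpoint $n=1$, $p=\infty$ gives $\mathrm{Regret}(T)=\tilde O(d\sqrt T+\sqrt d\,C_\infty)$, the rate of Liu et al. (2024), for changing decision sets. Our subject is $n>1$ and $p<\infty$, where the collateral price of a unit of corruption tends to zero as $n$ grows.

## 5 Algorithm for Unknown Corruption Level

A large $n$ is wasteful if no attack comes. Algorithm 2 therefore uses it on a random fraction of the rounds, and commits to it only once it has been seen to earn more.

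> **Algorithm 2** (inputs $n\ge2$, $\alpha\in[1/n,1/2]$). Start two copies of Algorithm 1: copy 0 with inputs $(1,1,T^{-1/2})$ and copy 1 with inputs $(n,1,(\alpha nT)^{-1/2})$. Set $G_0=0$. For $t=1,2,\dots$:
> 1. Draw $X_t\sim\mathrm{Ber}(\alpha)$. Copy $X_t$ plays and is updated, and the other copy is left unchanged.
> 2. Set $G_t=G_{t-1}+r_t(\mathbf a_t)\big(\frac{X_t}\alpha-\frac{1-X_t}{1-\alpha}\big)$.
> 3. If $G_t>\bar G:=d\sqrt{nT/\alpha}$, give all remaining rounds to a fresh copy of Algorithm 1 with inputs $(n,1,(nT)^{-1/2})$.

**Theorem 5.1.** Without corruption, Algorithm 2 has regret $\tilde O(d\sqrt{\alpha nT})$. Against every adversary it satisfies
$$\mathrm{Coll}(T)\le\tilde O\Big(d\sqrt{nT/\alpha}+\inf_p\kappa_pC_p\,n^{-1/p}\Big).$$

## 6 Main Results

For $p\in[1,\infty)$ and $C>0$ define
$$\Phi_p(\Lambda,C)=(d^2\Lambda)^{\frac1{p+2}}(\kappa_pC)^{\frac p{p+2}} .$$

**Theorem 6.1 (Upper bounds).** Each of the following is achieved by Algorithm 1 or 2 with suitable inputs.

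(a) Whenever $C_p\le C$, we have $\mathrm{Coll}(T)\le\tilde O\big(d\sqrt T+\Phi_p(T,C)\big)$.

(b) Against every $(p,C)$-paced adversary, $\mathrm{Coll}(T)\le\tilde O\big(d\sqrt T+\Phi_p(\Lambda,C)+\Lambda_0\big)$, where $\Lambda_0=(d^2\kappa_p^pC^p)^{1/(p+1)}$. If $\Phi_p(\Lambda,C)\le\Lambda$, then $\Lambda_0\le\Phi_p(\Lambda,C)$.

(c) Let $\Phi=\Phi_p(T,C)$ and $R\ge\Phi$, and suppose $R_0:=\Phi^{p+2}/R^{p+1}\ge d\sqrt T$. One algorithm has regret $\tilde O(R_0)$ without corruption, and $\mathrm{Coll}(T)\le\tilde O(R)$ whenever $C_p\le C$.

**Theorem 6.2 (Lower bound).** For every $p\in[1,\infty)$ there is a constant $K_p$ with the following property. Let $d\ge K_p\log^3T$, $\Lambda\le T$ and $\Phi=\Phi_p(\Lambda,C)>0$, and suppose
$$\Phi\le R\le\min\{\Lambda,\ Cd^{-1/p}\}.$$
Then every algorithm has

- regret $\tilde\Omega(\Phi^{p+2}/R^{p+1})$ on some uncorrupted instance, or
- regret at least $R/64$ against some monotone $(p,C)$-paced adversary.

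The instances have Bernoulli rewards, $\sigma_t^2\le\Lambda/T$, $A\le2$ and $B\le1$. For $p=1$ the adversary is $\lceil C/T\rceil$-sparse.

Taking $R=\Phi$ shows that the term $\Phi_p$ in (a) and (b) is optimal in this range. Letting $R$ vary shows that the trade-off in (c) is optimal.

**Corollary 6.3.** Let $d\ge K_1\log^3T$, and consider $k$-sparse monotone adversaries with $\sigma_t\le\sigma\le1$.

(i) If $T\ge\max\{d^2k/\sigma^4,\ d^5\sigma^2/k^2\}$, the minimax regret is $\tilde\Theta\big((d^2k\sigma^2)^{1/3}T^{2/3}\big)$.

(ii) Let $k=\sigma=1$ and $T\ge d^6$. Among algorithms with regret $\tilde O(d\sqrt T)$ on all uncorrupted instances, the best worst-case regret is $\tilde\Theta(\sqrt d\,T^{3/4})$.

The same rates hold for the collateral regret against arbitrary $k$-sparse adversaries.

**Remark 6.4.** For $p=\infty$, the product of corruption and variance in Zhao et al. (2021) can be avoided. For finite $p$ and paced adversaries, the optimal collateral regret is itself such a product. The number of actions appears in none of the bounds.

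Our last result uses a weak form of the conjecture that $s$-sparse LPN in dimension $m$ needs time $m^{\Omega(s)}$; see Bangachev et al. (2024).

**Assumption 6.5 (Sparse LPN).** There is a rational $\nu\in(0,1/2)$ such that for every $c$ there is an $s$ with the following property. No algorithm running in time $O(m^c)$ distinguishes the two sources of independent samples $(S,y)$ below with advantage $1/3$ for all large $m$. In both, $S$ is a uniform $s$-subset of $[m]$.

- *Null:* $y$ is an independent uniform sign.
- *Planted:* $y$ is $\prod_{i\in S}u_i$, flipped with probability $\nu$, for one uniformly drawn $\mathbf u\in\{\pm1\}^m$.

**Theorem 6.6.** Under Assumption 6.5 there are no constants $c>0$, $\beta\in(0,1]$ and no algorithm with running time $(dKT)^c$ and regret at most $(dK)^cT^{1-\beta}$ against all $1$-sparse monotone adversaries. Here $K$ is the number of actions per round. This holds even for i.i.d. decision sets.

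## 7 Proof Outline

The upper bound starts from a fact about linear dependence. If a distribution on $\mathbb R^d$ has no large atoms, then half of its mass can be decoded with small coefficients.

**Lemma 7.1.** Let $h\ge1$, and let $\nu$ be a distribution on a finite set $U\subset\mathbb R^d$ with $0<\nu(\mathbf b)\le1/(dh)$ for all $\mathbf b\in U$. There is a set $G\subseteq U$ with $\nu(G)\ge1/2$ such that every $\mathbf a\in G$ can be written as
$$\mathbf a=\sum_{\mathbf b\in U}\lambda(\mathbf b)\,\mathbf b,\qquad\text{with}\quad\lambda\in2\mathcal L_h\quad\text{and}\quad\sum_{\mathbf b}\frac{\lambda(\mathbf b)^2}{\nu(\mathbf b)}\le2d .$$

We apply this to Thompson sampling under an arbitrary prior. Among the actions responsible for the regret, either a few carry much of the mass and are tested by playing them, or the mass is spread out and Lemma 7.1 applies. In both cases regret produces information.

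**Lemma 7.2.** Draw $M=(\boldsymbol\theta,(P_{\mathbf a}))$ from a finitely supported distribution on $\mathcal M_t$, and given $M$ let $Y_{\mathbf a}\sim P_{\mathbf a}$. If $q$ is the law of $\mathbf a_{t,\boldsymbol\theta}$, then
$$\mathbb E\sum_{\mathbf a}q(\mathbf a)\ell_M(\mathbf a)\le\frac1\eta\sum_{\mathbf a}q(\mathbf a)\,I(\boldsymbol\theta;Y_{\mathbf a})+\mathbb E\,\Gamma_M .$$

The minimax theorem turns Lemma 7.2 into Lemma 4.2, which telescopes.

For the lower bound against $k$-sparse adversaries, we use about $d$ blocks of $n$ nearly tied actions. One block is better than the others by $\Delta\approx k/n$. With $k$ deletions per round, the adversary hides this advantage on every member of the block except the optimal one. The position of that member changes from round to round and is determined by a key of about $d$ bits. The next lemma shows that partial knowledge of the key does not help to predict it.

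**Lemma 7.3.** Let $m\ge4s^3$, $D=m/(4s^2)$ and $F:\{\pm1\}^m\to[0,e^D]$. There is an $s$-subset $S\subseteq[m]$ such that, for uniform $\mathbf u$ and every $\mathbf z\in\{\pm1\}^S$,
$$\mathbb E_{\mathbf u}\big[F(\mathbf u)\mathbb 1\{\mathbf u_S=\mathbf z\}\big]\le2^{-s}\big(e\,\mathbb E_{\mathbf u}F(\mathbf u)+1\big).$$

As a result, testing one block takes about $dn\sigma^2/\Delta^2$ pulls. Solving $d^2n\sigma^2/\Delta^2=T$ gives regret $\Delta T\approx(d^2k\sigma^2)^{1/3}T^{2/3}$. Complete proofs are in the appendices.

## 8 Conclusion and Future Work

We have determined how much regret corruption causes through the shared parameter of a linear contextual bandit, for every finite $\ell_p$ measure. Corrupting a few actions in every round can be tolerated whatever the size of the decision set. It does change the exponent of $T$, and under sparse LPN it makes learning computationally hard.

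Several questions remain. Our bounds are in expectation, and the term $d\sqrt T$ does not shrink with the variance. The variance-dependent rate is proved only for paced adversaries. The lower bound needs $d\gtrsim\log^3T$ and $C\ge d^{1/p}\Phi$, and it uses adaptive decision sets with small gaps. We do not know the exact dependence on $d$ without these conditions.

## Appendix A. Proofs from Sections 4 and 5

### A.1 Proof of Lemma 4.1

(i) Let $p'$ be the conjugate exponent and $\lambda\in\mathcal L_n$. By interpolation,
$$\|\lambda\|_{p'}\le\|\lambda\|_2^{2/p'}\|\lambda\|_\infty^{1-2/p'}\le n^{-1/p}\quad(p\le2),\qquad \|\lambda\|_{p'}\le\|\lambda\|_1^{1-2/p}\|\lambda\|_2^{2/p}\le\kappa_pn^{-1/p}\quad(p\ge2).$$
Now apply Hölder's inequality. Part (ii) holds because $(h/n)\mathcal L_h\subseteq\mathcal L_n$. Part (iii) holds because $\mathrm{sign}(c)\mathbb 1_H/(4dn)\in\mathcal L_n$. ∎

### A.2 Proof of Lemma 4.2

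*The value of the game is at most zero.* Use the variables $q(\mathbf a)$ and $Q(\mathbf a,y,\boldsymbol\theta)=q(\mathbf a)g(\boldsymbol\theta\mid\mathbf a,y)$, which range over a compact polytope. The logarithmic terms of $\Psi_t$ are nonnegative multiples of $x\log(x/z)$, where $x=q(\mathbf a)$ and $z=Q(\mathbf a,y,\boldsymbol\theta)/w_t(\boldsymbol\theta)+q(\mathbf a)/T$. They are convex. They are also continuous, because $z/x$ stays between two positive constants.

By Lemma D.1, it suffices to find for each finitely supported prior on $\mathcal M_t$ a pair $(q,g)$ with $\mathbb E\Psi_t\le0$. Take $q$ as in Lemma 7.2, and let $g(\cdot\mid\mathbf a,y)$ be the posterior of $\boldsymbol\theta$ given $Y_{\mathbf a}=y$. Then
$$\mathbb E\log\frac{g(\boldsymbol\theta\mid\mathbf a,Y_{\mathbf a})}{w_t(\boldsymbol\theta)}=I(\boldsymbol\theta;Y_{\mathbf a})+\mathrm{KL}\big(\mathrm{law}(\boldsymbol\theta)\,\|\,w_t\big)\ge I(\boldsymbol\theta;Y_{\mathbf a}),$$
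and Lemma 7.2 gives $\mathbb E\Psi_t\le0$. Hence $\Psi_t(q_t,g_t;M)\le0$ for every $M\in\mathcal M_t$.

*The true model.* Let $M$ consist of $\boldsymbol\theta^*$ and the laws, given $\mathcal F_t$, of the rounded rewards. Since $|\langle\mathbf a,\boldsymbol\theta^*-\boldsymbol\mu^*\rangle|\le\xi/2$, we have $|c_M|\le b_t+\xi$. Therefore
$$\varepsilon_M\le\|b_t\|_{(n)}+\sqrt d\,\xi\le\|b_t\|_{(n)}+\frac1{nT},$$
and $M\in\mathcal M_t$. Because $|c_t|\le2$, we also have $v_M(\mathbf a)\le3\sigma_t^2+6b_t(\mathbf a)+3\xi^2$. For $|H|\le4dn$, Lemma 4.1(iii) gives $\sum_Hb_t\le4dn\min\{2,\|b_t\|_{(n)}\}\le8dn\tau$. Using $\xi^2\le\tau$, we obtain $V_M\le4dn(3\sigma_t^2+15\tau)$, and so $\Gamma_M+2\xi\le\Gamma_t$.

The action $\mathbf a_{t,\boldsymbol\theta^*}$ is within $\xi\le\rho$ of optimal, so it lies in $\mathcal A_t^*$. The minimum in the definition of $\ell_M$ is thus at least $o_t-3\xi/2$, and
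$$\ell_M(\mathbf a)\ge o_t-\mathbb E[r_t(\mathbf a)\mid\mathcal F_t]-2\xi .$$
Finally, the update rule gives
$$\log\Big(\frac{g_t(\boldsymbol\theta^*\mid\mathbf a_t,y_t)}{w_t(\boldsymbol\theta^*)}+\frac1T\Big)\le\log\frac{w_{t+1}(\boldsymbol\theta^*)}{w_t(\boldsymbol\theta^*)}+\frac1T .$$
Given $\mathcal F_t$, the action $\mathbf a_t$ is independent of $r_t$. Substituting these bounds into $\Psi_t(q_t,g_t;M)\le0$ proves the lemma. ∎

### A.3 Proof of Theorem 4.3

Sum Lemma 4.2 over $t$. The logarithms telescope to at most $\log|\Theta|=\tilde O(d)$. By (3.1),
$$\mathrm{Coll}(T)\le\frac{\log|\Theta|+1}\eta+5000\,\eta\iota^2dn(\Lambda+\tau T)+27\iota+24\iota\,\mathbb E\sum_t\|b_t\|_{(n)} .$$
Substitute $\eta$ and apply Lemma 4.1(i). ∎

### A.4 Proof of Theorem 5.1

Let $t_0$ be the round in which the switch is triggered, with $t_0=T$ if there is none. Let $m_t^i$ be the expected observed reward, given $\mathcal F_t$, if copy $i$ plays. Write $C_*=\inf_p\kappa_pC_pn^{-1/p}$.

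Copy 1 is updated with probability $\alpha$. Multiply Lemma 4.2 by $\alpha$, sum over $t\le t_0$, and divide by $\alpha$. With $\eta=(\alpha nT)^{-1/2}$ this gives
$$\mathbb E\sum_{t\le t_0}(o_t-m_t^1)\le\frac{\log|\Theta|+1}{\alpha\eta}+\mathbb E\sum_{t\le T}\Gamma_t=\tilde O(\bar G+C_*). \tag{A.1}$$
Up to time $t_0$, the process $G_t-\sum_{i\le t}(m_i^1-m_i^0)$ is a martingale. Each increment of $G_t$ is at most $1/\alpha\le\bar G$. Optional stopping yields
$$\mathbb E\sum_{t\le t_0}(m_t^1-m_t^0)=\mathbb E\,G_{t_0}\le2\bar G .$$
A round $t\le t_0$ contributes $(o_t-m_t^1)+(1-\alpha)(m_t^1-m_t^0)$ to (3.1). The later rounds contribute $\tilde O(d\sqrt{nT}+C_*)$, by summing Lemma 4.2 for the fresh copy. This proves the bound on $\mathrm{Coll}(T)$.

Now suppose there is no corruption. Then $o_t\ge m_t^0$ and $o_t\ge m_t^1$. The argument for (A.1), applied to copy 0, gives $\mathbb E\sum_{t\le t_0}(o_t-m_t^0)=\tilde O(d\sqrt T)$. So the regret up to $t_0$ is $\tilde O(d\sqrt T+\alpha\bar G)=\tilde O(d\sqrt{\alpha nT})$.

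A switch requires either the martingale or $\sum_{t\le t_0}(o_t-m_t^0)$ to exceed $\bar G/2$. The martingale increments have variance at most $2/\alpha$. By Kolmogorov's and Markov's inequalities, a switch has probability at most
$$\frac{8T}{\alpha\bar G^2}+\frac{\tilde O(d\sqrt T)}{\bar G}=\tilde O(n^{-1/2}).$$
Conditionally on a switch, the remaining regret is $\tilde O(d\sqrt{nT})$. This adds $\tilde O(d\sqrt T)$. ∎

## Appendix B. Proofs of Results in Section 6

### B.1 Proof of Theorem 6.1

We use the identity
$$\Phi_p(\Lambda,C)^2=d^2\Lambda\,\big(\kappa_pC/\Phi_p(\Lambda,C)\big)^p. \tag{B.1}$$

(a) Let $\Phi=\Phi_p(T,C)$ and $n=\max\{1,(\kappa_pC/\Phi)^p\}$. Then $\kappa_pCn^{-1/p}\le\Phi$ and $d^2nT\le\max\{d^2T,\Phi^2\}$. Apply Theorem 4.3 with $\tau=1$ and $\Lambda=T$.

(b) The map $x\mapsto\Phi_p(x,C)$ is increasing and fixes $\Lambda_0$. For $x>0$ it satisfies $\Phi_p(x,C)\le x$ exactly when $x\ge\Lambda_0$. This proves the last sentence of (b).

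If $\Lambda_0>T$, the bound follows from (3.1). Otherwise put $\Lambda'=\max\{\Lambda,\Lambda_0\}$ and $\Phi=\Phi_p(\Lambda',C)=\max\{\Phi_p(\Lambda,C),\Lambda_0\}$, so that $\Phi\le\Lambda'\le T$. Take $n=\max\{1,(\kappa_pC/\Phi)^p\}$ and $\tau=\max\{1/n,\Phi/T\}$. By Lemma 4.1(i), $\|b_t\|_{(n)}\le\Phi/T\le\tau$. Moreover,
$$d^2n(\Lambda+\tau T)\le d^2T+2d^2n\Lambda'\le3d^2T+2\Phi^2 .$$
Apply Theorem 4.3.

(c) If $R<2R_0$, use (a), since $R_0\le\Phi\le R$. Otherwise take $n=(\kappa_pC/R)^p$ and $\alpha=R_0/R\le1/2$. Then $R_0R=d^2nT$, so $\alpha n=R_0^2/(d^2T)\ge1$. Also $d\sqrt{\alpha nT}=R_0$ and $d\sqrt{nT/\alpha}=\kappa_pCn^{-1/p}=R$. Apply Theorem 5.1. ∎

### B.2 Proof of Theorem 6.2

**Step 1: Deleting clicks.** Suppose finitely many actions have clean means $f(\mathbf a)\in[0,1)$, and let $0\le b(\mathbf a)\le f(\mathbf a)$. Lay intervals of lengths $b(\mathbf a)$ end to end. Let $E$ be the set of actions whose interval meets a uniformly shifted copy of $\mathbb Z$. Then $\mathbb P(\mathbf a\in E)=b(\mathbf a)$, and $|E|\le\lceil\|b\|_1\rceil$ almost surely.

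For $\mathbf a\in E$ set $r'(\mathbf a)=1$ and $r(\mathbf a)=0$. For other actions let $r'(\mathbf a)=r(\mathbf a)$ be Bernoulli with mean $(f(\mathbf a)-b(\mathbf a))/(1-b(\mathbf a))$. The clean rewards are then $\mathrm{Ber}(f)$, the observed rewards are $\mathrm{Ber}(f-b)$, and $b_t=b$. An adversary who sees $r'$ implements this by drawing $E$ from its conditional law.

**Step 2: Parameters.** By (B.1) and the hypotheses,
$$d\le(C/R)^p\le(C/\Phi)^p\le\frac{\Phi^2}{d^2\Lambda}\le\frac\Lambda{d^2}.$$
In particular $\Lambda\ge d^3$ and $R\ge d^3$. Let $n=2^s$ be the largest power of two not exceeding $(C/R)^p$, so that $d/2\le n\le T$. Set
$$m=\lfloor d/3\rfloor,\quad D=\frac m{4s^2},\quad v=\frac\Lambda{8T},\quad\Delta=\frac R{8T},\quad\gamma=\frac1{16}\sqrt{\frac vT},\quad N=\min\Big\{\frac T2,\frac{nDv}{4096\Delta^2}\Big\}.$$
For large $K_p$ we have $m\ge8s^3$, $2\le D\le n$, $\max\{\gamma,\Delta\}\le v\le1/8$ and $\min\{2\gamma/s,\Delta/2\}>1/T$.

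Choose unit vectors $\mathbf x_1,\dots,\mathbf x_J\in\mathbb R^m$ with $0\le\langle\mathbf x_i,\mathbf x_j\rangle\le\zeta$ for $i\ne j$, where
$$\zeta\le1/2,\qquad J\zeta^p\le1,\qquad J=\tilde\Omega(d\kappa_p^p).$$
For $p\le2$, take an orthonormal basis and $\zeta=0$. For $p>2$, let $\zeta_0=\sqrt{2p\log d/(m-1)}$, $\zeta=2\zeta_0$ and $J=\lfloor\zeta^{-p}\rfloor\le d^{p/2}$. By Hoeffding's inequality and a union bound, there are $J$ normalized sign vectors in $\mathbb R^{m-1}$ with pairwise inner products in $[-\zeta_0,\zeta_0]$. Append the coordinate $\sqrt{\zeta_0}$ to each and renormalize.

**Step 3: Instances.** In round $t$, each block $i\in[J]$ has an $s$-subset $S_{t,i}\subseteq[m]$, chosen in Step 4. The decision set consists of a safe action $(1,1,\mathbf 0,\mathbf 0)$ and the block actions
$$\mathbf a(i,\mathbf z)=\Big(1,\ 0,\ \mathbf x_i,\ \frac1s\sum_{l\in S_{t,i}}z_l\mathbf e_l\Big),\qquad\mathbf z\in\{\pm1\}^{S_{t,i}},$$
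padded with zeros to dimension $d$.

The *null instance* has $\boldsymbol\mu^*=(v,\Delta/2,\mathbf 0,\mathbf 0)$ and no corruption. Every pull of a block action costs $\Delta/2$.

For $j\in[J]$ and $\mathbf u\in\{\pm1\}^m$, *instance $(j,\mathbf u)$* has $\boldsymbol\mu^*=(v,\Delta/2,\Delta\mathbf x_j,\gamma\mathbf u)$, which has norm at most 1. The clean mean of $\mathbf a(i,\mathbf z)$ is
$$v+\Delta\langle\mathbf x_i,\mathbf x_j\rangle+\gamma\langle\mathbf z,\mathbf u_{S_{t,i}}\rangle/s .$$
The optimal action is $\mathbf a(j,\mathbf u_{S_{t,j}})$. All other actions are worse by more than $1/T$, and those outside block $j$ are worse by at least $\Delta/2$.

Using Step 1, the adversary lowers each suboptimal $\mathbf a(i,\mathbf z)$ by $\Delta\langle\mathbf x_i,\mathbf x_j\rangle$. It is monotone, and
$$\|b_t\|_p\le\Delta\big(n(1+J\zeta^p)\big)^{1/p}\le2\Delta C/R\le C/T .$$
All variances are at most $3v\le\Lambda/T$.

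Let $P_0$ and $P_{j,\mathbf u}$ be the laws of the transcript in these instances. Let $\tilde P_{j,\mathbf u}$ be its law when $\mathbf a(j,\mathbf u_{S_{t,j}})$ returns $\mathrm{Ber}(v+\Delta)$ and every other action behaves as in the null instance. The observed means under $P_{j,\mathbf u}$ and $\tilde P_{j,\mathbf u}$ differ by at most $\gamma$. By the chain rule and Lemma D.2, $\mathrm{KL}(P_{j,\mathbf u}\|\tilde P_{j,\mathbf u})\le2T\gamma^2/v$, and hence
$$\mathrm{TV}(P_{j,\mathbf u},\tilde P_{j,\mathbf u})\le1/16. \tag{B.2}$$

**Step 4: Choosing the sets.** The set $S_{t,j}$ is a function of the past actions and observed rewards, and the same function is used in all instances. For each block $j$ we maintain stopped likelihood ratios $L_t(\mathbf u)$ with $L_0\equiv1$, omitting the index $j$.

Call $\mathbf u$ *live* in round $t$ if $L_{t-1}(\mathbf u)\le e^D$. Let $S_{t,j}$ be the set given by Lemma 7.3 for $F_t=L_{t-1}\mathbb 1\{\text{live}\}$. Let $\mathbb 1_t$ indicate that round $t$ is one of the first $\lfloor N\rfloor$ pulls of block $j$, and in that case write $\mathbf a_t=\mathbf a(j,\mathbf z_t)$. If $\mathbb 1_t=1$, $\mathbf u$ is live and $\mathbf u_{S_{t,j}}=\mathbf z_t$, set
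$$L_t(\mathbf u)=L_{t-1}(\mathbf u)\Big(1+\Delta\,\frac{r_t(\mathbf a_t)-v}{v(1-v)}\Big).$$
Otherwise set $L_t(\mathbf u)=L_{t-1}(\mathbf u)$.

The factor above is the likelihood ratio of $\mathrm{Ber}(v+\Delta)$ to $\mathrm{Ber}(v)$, so $dQ_{\mathbf u}=L_T(\mathbf u)\,dP_0$ defines a probability measure. Let $N_j$ be the total number of pulls of block $j$. A key that stops being live keeps its value of $L$. Therefore $Q_{\mathbf u}$ and $\tilde P_{j,\mathbf u}$ agree on transcripts with $N_j\le N$ and $L_T(\mathbf u)\le e^D$, and
$$\tilde P_{j,\mathbf u}(N_j\le N)\ge Q_{\mathbf u}(N_j\le N)-Q_{\mathbf u}\big(L_T(\mathbf u)>e^D\big). \tag{B.3}$$

**Step 5: A block cannot be tested with $N$ pulls.** Put $\chi=\Delta^2/(v(1-v))$, so that $\chi N\le nD/2048$. Let $Z_t=\mathbb E_{\mathbf u}L_t(\mathbf u)$, which is a $P_0$-martingale with mean 1. Its increment is $W_t\Delta(r_t(\mathbf a_t)-v)/(v(1-v))$, where by Lemma 7.3
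$$W_t=\mathbb 1_t\,\mathbb E_{\mathbf u}\big[F_t(\mathbf u)\mathbb 1\{\mathbf u_{S_{t,j}}=\mathbf z_t\}\big]\le\mathbb 1_t\,\frac{eZ_{t-1}+1}n .$$
Given the past and $\mathbf a_t$, the $P_0$-mean of $Z_T$ is $Z_{t-1}$. Conditional Jensen's inequality and $\sum_t\mathbb 1_t\le N$ then give
$$\sum_t\mathbb E_0W_t\le\frac{4N}n,\qquad\sum_t\mathbb E_0W_t^2\le\frac N{n^2}\,\mathbb E_0(eZ_T+1)^2\le\frac{16N}{n^2}\,\mathbb E_0Z_T^2 .$$
Since $D\le n$, the second bound yields $\mathbb E_0Z_T^2-1=\chi\sum_t\mathbb E_0W_t^2\le\mathbb E_0Z_T^2/128$. Thus
$$\mathrm{TV}(\mathbb E_{\mathbf u}Q_{\mathbf u},P_0)\le\tfrac12\big(\mathbb E_0Z_T^2-1\big)^{1/2}\le1/16. \tag{B.4}$$

By the chain rule and the first bound,
$$\mathbb E_{\mathbf u}\mathrm{KL}(Q_{\mathbf u}\|P_0)\le\chi\sum_t\mathbb E_0W_t\le D/512 .$$
We have $\mathrm{KL}(Q_{\mathbf u}\|P_0)=\mathbb E_0\psi(L_T(\mathbf u))$ with $\psi(x)=x\log x-x+1\ge0$. For $x>e^D$, $\psi(x)\ge x(D-1)\ge xD/2$. Hence
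$$\mathbb E_{\mathbf u}Q_{\mathbf u}\big(L_T(\mathbf u)>e^D\big)\le1/256. \tag{B.5}$$

**Step 6: Conclusion.** Suppose the regret on the null instance is at most $\Delta JN/8$. Then some block $j$ has $\mathbb E_0N_j\le N/4$, so $P_0(N_j\le N)\ge3/4$. By (B.2)–(B.5), some $\mathbf u$ satisfies
$$P_{j,\mathbf u}(N_j\le N)\ge\frac34-\frac1{16}-\frac1{256}-\frac1{16}\ge\frac12 .$$
Since $N\le T/2$, the regret on instance $(j,\mathbf u)$ is at least $\Delta T/8=R/64$.

Otherwise the regret on the null instance exceeds
$$\frac{\Delta JN}8=\min\Big\{\frac{JR}{128},\ \frac{JnD\Lambda}{2^{15}R}\Big\}.$$
Here $R\ge\Phi^{p+2}/R^{p+1}$, and $JnD\Lambda/R=\tilde\Omega(d^2\Lambda\kappa_p^pC^p/R^{p+1})=\tilde\Omega(\Phi^{p+2}/R^{p+1})$. ∎

### B.3 Proof of Corollary 6.3

(i) Take $p=1$, $\Lambda=\sigma^2T$ and $C=kT$. The two conditions on $T$ say that $\Phi\le\Lambda$ and $\Phi\le C/d$. Theorem 6.2 with $R=\Phi$ gives the lower bound. Theorem 6.1(b) with budget $2kT$ gives the upper bound, because $d\sqrt T\le d\sqrt{kT}\le\Phi$.

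(ii) Here $\Phi^3$ is of order $d^2T^2$. For the upper bound, apply Theorem 6.1(c) with $R_0=d\sqrt T$. For the lower bound, apply Theorem 6.2 with $R$ equal to $\sqrt d\,T^{3/4}$ divided by a polylogarithmic factor large enough to exclude the first alternative. The condition $T\ge d^6$ gives $\Phi\le R\le T/d$ for large $T$. ∎

### B.4 Proof of Theorem 6.6

Suppose such an algorithm exists, and let $T=\lceil m^{(c+1)/\beta}\rceil$. Use the actions and parameter vectors of Step 3 with a single block and $\mathbf x_1=1\in\mathbb R$, so that $d=m+3$ and $K=2^s+1$. Let the sets $S_t$ be independent and uniform. Take $v=1/2$, $\Delta=(1-2\nu)2^{-s-3}$ and $\gamma=\frac1{16}\sqrt{v/T}$.

In instance $\mathbf u$, the adversary uses Step 1 to lower by $2\Delta$ each block action with $\prod_{l\in S_t}z_lu_l=-1$. These amounts sum to less than 1, so the adversary is 1-sparse. For large $m$ it is monotone, since $2\gamma/s>1/T$. The observed mean of action $\mathbf z$ is within $\gamma$ of $\frac12+\Delta\prod_{l\in S_t}z_lu_l$.

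Given samples $(S_t,y_t)$, run the algorithm on the decision sets defined by $S_t$. Answer the safe action with $\mathrm{Ber}(\frac12+\frac\Delta2)$, and answer action $\mathbf z$ with
$$\mathrm{Ber}\Big(\frac12+\frac\Delta{1-2\nu}\,y_t\prod_{l\in S_t}z_l\Big).$$
Output "planted" if the safe action is played fewer than $T/2$ times.

Null samples simulate the null instance exactly. Planted samples simulate instance $\mathbf u$ up to an error $\gamma$ in each mean, and hence up to total variation $1/10$ by Lemma D.2. In either instance, a wrong output means that the realized regret is at least $\Delta T/4$. By Markov's inequality this has probability at most $4(dK)^cT^{-\beta}/\Delta$, which is $O(1/m)$ for fixed $s$.

The advantage is therefore at least $9/10-o(1)$. The running time is $O(m^{c'})$, where $c'$ depends on $c$ and $\beta$ but not on $s$. This contradicts Assumption 6.5. ∎

## Appendix C. Proofs of Technical Lemmas

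### C.1 Proof of Lemma 7.1

For $\epsilon>0$ and $\omega\in(0,1]^U$, let $\boldsymbol\Sigma=\epsilon\mathbf I+\sum_{\mathbf b}\nu(\mathbf b)\omega_{\mathbf b}\mathbf b\mathbf b^\top$. Choose $\omega$ to maximize
$$2d\sum_{\mathbf b}\nu(\mathbf b)\log\omega_{\mathbf b}-\log\det\boldsymbol\Sigma .$$
A maximizer exists, because the objective tends to $-\infty$ as any $\omega_{\mathbf b}\to0$. First-order optimality gives $\omega_{\mathbf b}\|\mathbf b\|^2_{\boldsymbol\Sigma^{-1}}\le2d$, with equality when $\omega_{\mathbf b}<1$. Since $\sum_{\mathbf b}\nu(\mathbf b)\omega_{\mathbf b}\|\mathbf b\|^2_{\boldsymbol\Sigma^{-1}}\le d$, the set $G=\{\mathbf b:\omega_{\mathbf b}=1\}$ has mass at least $1/2$.

For $\mathbf a\in G$ put $\lambda(\mathbf b)=\nu(\mathbf b)\omega_{\mathbf b}\mathbf b^\top\boldsymbol\Sigma^{-1}\mathbf a$. Then
$$|\lambda(\mathbf b)|\le2d\,\nu(\mathbf b),\qquad\sum_{\mathbf b}\frac{\lambda(\mathbf b)^2}{\nu(\mathbf b)}\le\|\mathbf a\|^2_{\boldsymbol\Sigma^{-1}}\le2d .$$
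These imply $\|\lambda\|_1\le\sqrt{2d}$, $\|\lambda\|_2^2\le2/h$ and $\|\lambda\|_\infty\le2/h$, so $\lambda\in2\mathcal L_h$. The residual $\mathbf a-\sum_{\mathbf b}\lambda(\mathbf b)\mathbf b=\epsilon\boldsymbol\Sigma^{-1}\mathbf a$ has Euclidean norm at most $\sqrt{2d\epsilon}$. Let $\epsilon\to0$ along a sequence on which $G$ is constant and all coefficients converge. ∎

### C.2 Proof of Lemma 7.2

Write $\mathbf a^\circ=\mathbf a_{t,\boldsymbol\theta}$, and let $\mathbb E_{\mathbf a}$ denote expectation given $\mathbf a^\circ=\mathbf a$. We consider only actions with $q(\mathbf a)>0$. Define
$$I_{\mathbf a}=I(\boldsymbol\theta;Y_{\mathbf a}),\qquad I=\sum_{\mathbf a}q(\mathbf a)I_{\mathbf a},\qquad\varepsilon=\mathbb E\,\varepsilon_M,\qquad D_{\mathbf a\mathbf b}=\mathbb E_{\mathbf a}Y_{\mathbf b}-\mathbb EY_{\mathbf b},$$
$$\delta_{\mathbf a}=\mathbb E_{\mathbf a}\min\{\langle\mathbf a,\boldsymbol\theta\rangle,\varphi_M(\mathbf a)\}-\mathbb EY_{\mathbf a}\le2 .$$
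The left side of the lemma equals $\sum_{\mathbf a}q(\mathbf a)\delta_{\mathbf a}$.

Fix $\delta\in(0,2]$, and let $S=\{\mathbf a:\delta_{\mathbf a}\ge\delta\}$ and $\beta=q(S)$. We will prove
$$\beta\delta\le X:=24\varepsilon+\sqrt{128\,I\,(96dn\tau+\mathbb EV_M)}. \tag{C.1}$$
This suffices. Integrating over $\delta$ gives $\sum_{\mathbf a}q(\mathbf a)\delta_{\mathbf a}\le1/T+\int_{1/T}^2(X/\delta)\,d\delta=1/T+\iota X$, and by the AM–GM inequality this is at most $I/\eta+\mathbb E\Gamma_M$.

**Choosing the scale.** Assume $\beta\delta>24\varepsilon$, since otherwise (C.1) holds. By Markov's inequality, the set $S'=\{\mathbf a\in S:\mathbb E_{\mathbf a}\varepsilon_M\le2\varepsilon/\beta\}$ has $q(S')\ge\beta/2$. Let
$$\bar\varepsilon=\max\Big\{\varepsilon,\ \max_{\mathbf a\in S'}\mathbb E_{\mathbf a}\varepsilon_M\Big\}\le\frac{2\varepsilon}\beta<\frac\delta{12}.$$
We also have $\bar\varepsilon\le2\tau$. This follows from the definition of $\mathcal M_t$ if $2\tau<1$, and from $\bar\varepsilon<1$ otherwise.

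Put $h=\max\{1,12n\bar\varepsilon/\delta\}$. Then $1\le h\le n$ and $h\delta\le24n\tau$. By convexity and Lemma 4.1(ii),
$$\|\mathbb Ec_M\|_{(h)}\le\delta/12,\qquad\|\mathbb E_{\mathbf a}c_M\|_{(h)}\le\delta/12\quad(\mathbf a\in S'). \tag{C.2}$$
Split $S'$ into $H=\{\mathbf a\in S':q(\mathbf a)>\beta/(4dh)\}$ and $U=S'\setminus H$. Then $|H|\le4dh\le4dn$, and one of the two sets has mass at least $\beta/4$.

**Case 1: $q(U)\ge\beta/4$.** Let $\nu$ be $q$ conditioned on $U$, so that $\nu\le1/(dh)$. Take $G$ from Lemma 7.1. For $\mathbf a\in G$ with coefficients $\lambda$, linearity gives
$$\delta\le\langle\mathbf a,\mathbb E_{\mathbf a}\boldsymbol\theta-\mathbb E\boldsymbol\theta\rangle-\mathbb Ec_M(\mathbf a)=\sum_{\mathbf b}\lambda(\mathbf b)\big(D_{\mathbf a\mathbf b}-\mathbb E_{\mathbf a}c_M(\mathbf b)+\mathbb Ec_M(\mathbf b)\big)-\mathbb Ec_M(\mathbf a).$$
By (C.2) and $\lambda\in2\mathcal L_h$, the corruption terms inside the sum total at most $\delta/3$. The Cauchy–Schwarz inequality then yields
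$$\frac{2\delta}3\le\Big(2d\sum_{\mathbf b}\nu(\mathbf b)D_{\mathbf a\mathbf b}^2\Big)^{1/2}+|\mathbb Ec_M(\mathbf a)| .$$
Multiply by $\nu(\mathbf a)$ and sum over $G$. Since $\nu\in\mathcal L_h$, (C.2) bounds the contribution of the last term by $\delta/12$. Jensen's inequality gives
$$\frac\delta4\le\Big(2d\sum_{\mathbf a,\mathbf b}\nu(\mathbf a)\nu(\mathbf b)D_{\mathbf a\mathbf b}^2\Big)^{1/2}.$$
By Lemma D.2 and data processing, $\sum_{\mathbf a}q(\mathbf a)D_{\mathbf a\mathbf b}^2\le2I(\mathbf a^\circ;Y_{\mathbf b})\le2I_{\mathbf b}$. As $\nu\le4q/\beta$, we obtain $\beta\delta\le32\sqrt{dI}$. This implies (C.1), because $n\tau\ge1$.

**Case 2: $q(H)\ge\beta/4$.** Fix $\mathbf a\in H$ and put $\bar v_{\mathbf a}=\mathbb Ev_M(\mathbf a)$. By the law of total variance given $\boldsymbol\theta$, and by Lemma D.2,
$$\mathrm{Var}(Y_{\mathbf a})\le\bar v_{\mathbf a}+2I_{\mathbf a}.$$
The relative entropy of the law of $Y_{\mathbf a}$ given $\mathbf a^\circ=\mathbf a$ from its unconditional law is at most $I_{\mathbf a}/q(\mathbf a)$. Also $\delta\le D_{\mathbf a\mathbf a}$. For $0\le x\le1/2$, Lemma D.2 therefore gives
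$$x\delta\le\frac{I_{\mathbf a}}{q(\mathbf a)}+x^2(\bar v_{\mathbf a}+2I_{\mathbf a})\le\frac{2I_{\mathbf a}}{q(\mathbf a)}+x^2\bar v_{\mathbf a}.$$
Taking $x=\delta/(2(\delta+\bar v_{\mathbf a}))$ yields $q(\mathbf a)^2\delta^2\le8q(\mathbf a)I_{\mathbf a}(\delta+\bar v_{\mathbf a})$. Take square roots, sum over $H$ and apply the Cauchy–Schwarz inequality:
$$\frac{\beta\delta}4\le\sqrt{8I\,(4dh\delta+\mathbb EV_M)}\le\sqrt{8I\,(96dn\tau+\mathbb EV_M)} .$$
This implies (C.1). ∎

### C.3 Proof of Lemma 7.3

To *shift* $F$ along coordinate $l$, consider each pair of points that differ only in that coordinate, and move the larger of the two values to the point with $u_l=1$. If $l\notin S$, the sum of $F$ over a subcube $\{\mathbf u_S=\mathbf z\}$ is unchanged. If $l\in S$, the old sum over this subcube is at most the new sum over the subcube with $z_l$ replaced by 1.

Shift once along every coordinate and call the result $F'$. It is a rearrangement of $F$, and for all $S$ and $\mathbf z$,
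$$\mathbb E_{\mathbf u}[F(\mathbf u)\mathbb 1\{\mathbf u_S=\mathbf z\}]\le\mathbb E_{\mathbf u}[F'(\mathbf u)\mathbb 1\{\mathbf u_S=\mathbf 1\}].$$
Let $\phi(\mathbf u)$ be the fraction of coordinates equal to 1. For a uniform $s$-subset $S$ we have $\mathbb P_S(\mathbf u_S=\mathbf 1)\le\phi(\mathbf u)^s$. Splitting according to whether $\phi\le\frac12+\frac1{2s}$ and applying Hoeffding's inequality, the average over $S$ of the right side is at most
$$\Big(\frac12+\frac1{2s}\Big)^s\,\mathbb E_{\mathbf u}F+e^De^{-m/(2s^2)}\le2^{-s}e\,\mathbb E_{\mathbf u}F+e^{-s}.$$
Some $S$ does at least as well as the average. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Fan, 1953).** Let $X$ be compact and convex, and let $Y$ be convex. If $f:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

**Lemma D.2 (Standard inequalities).** For any distributions $P,Q$, we have $\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)/2$. Also $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. If $Y\in[-1,1]$ and $0\le x\le1/2$, then
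$$(\mathbb E_PY-\mathbb E_QY)^2\le2\,\mathrm{KL}(P\|Q),\qquad x(\mathbb E_PY-\mathbb E_QY)\le\mathrm{KL}(P\|Q)+x^2\,\mathrm{Var}_Q(Y).$$

The last inequality is the Donsker–Varadhan inequality combined with $e^z\le1+z+z^2$ for $z\le1$.
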